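# The entanglement cost of local asymptotic normality for bipartite quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahn and Guţă constructed channels which turn $n$ copies of a finite dimensional state into a Gaussian model. We ask how much entanglement such a channel needs when every copy is shared by two laboratories, two-way classical communication is free, and the Gaussian model must be delivered in one laboratory. Around every faithful state, $O(\log n)$ ebits suffice for any fixed error. Around every interior point of the set of separable states, $\frac1{10}\log_2 n-O(1)$ ebits are necessary for any small enough fixed error. With fewer, a fixed fraction of the quantum Fisher information is lost in some direction.

It follows that $n$ copies of an unknown state from a compact set of faithful states can be moved into one laboratory, up to a fixed error, with $O(\log n)$ ebits. For small errors this order is optimal whenever the set contains an open set of separable states.

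## 1 Introduction

Local asymptotic normality (LAN) replaces a large sample by a single Gaussian observation. For qubits it was established in [2, 3]. Kahn and Guţă [1] treated a faithful state $\rho_0$ on $\mathbb C^d$ with distinct eigenvalues. They found channels $T_n,S_n$ such that
$$
\|T_n(\rho_{\theta/\sqrt n}^{\otimes n})-\Phi^\theta\|_1\to0,\qquad \|S_n(\Phi^\theta)-\rho_{\theta/\sqrt n}^{\otimes n}\|_1\to0,
$$
uniformly over slowly growing sets of parameters. Here $\Phi^\theta$ is a Gaussian state of $d-1$ classical variables and $d(d-1)/2$ oscillators. The theorem has since been applied to precision bounds [4] and cloning [6], and extended to states of low rank [5].

The channel $T_n$ is built from the Schur–Weyl decomposition and has access to the whole sample. Suppose now that $\mathbb C^d=\mathbb C^{d_A}\otimes\mathbb C^{d_B}$, with the first factor of each copy held by Alice and the second by Bob. We study how far the theorem can be strengthened by asking $T_n$ to respect this division. The parties may use local operations and classical communication (LOCC), and we count the maximally entangled qubit pairs, or *ebits*, which they consume.

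Teleporting Bob's systems costs order $n$ ebits. State merging [9], which also preserves correlations with a purifying system, has a linear cost at every faithful product state. A weak nonlocal gate can be implemented at a cost proportional to its angle [10] (see also [12]), which suggests a cost of order $\sqrt n$ for $n$ gates of angle $n^{-1/2}$. For *pure* entangled states, Matsumoto [7] showed that the sample can be moved to one laboratory using only its own entanglement. He also found families of pure product states for which LOCC estimation is suboptimal. Zhou, Zou and Jiang [8] proved that LOCC attains the one-parameter Cramér–Rao bound for pure states, and gave a mixed counterexample for a single copy.

We show that, for mixed states in the interior of the separable set, the cost at a small fixed error is **$\Theta(\log n)$**. The upper bound holds at every faithful state. We know of no earlier logarithmic bound for this problem in either direction. The proof rests on four observations.

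- At fixed accuracy, the Gaussian model can be extracted with a bounded number of collective gates, each a product of $n$ gates of angle $O(n^{-1/2})$.
- If a small fixed fraction of the copies may be dephased, such a collective gate needs only a quantum message naming a bounded number of copies in superposition. This takes $O(\log n)$ qubits.
- A protocol which preserves the Fisher information yields a vector whose Schmidt rank is bounded by that of the resource, and which stays close to low rank when collective observables are applied to it.
- No such vector exists below rank $cn^{1/10}$. The commutation relations at single sites force Alice's and Bob's fluctuations to overlap in a positive fraction of all $n$ directions, whatever they have measured.

Several ingredients come from earlier work. The single-copy gate is that of Groisman and Reznik [11], and discarding ancilla strings of large weight is a device from [13]. Our step is to run this gate with a constant failure probability and to repair the failures by measurement. Extracting the limit model by coupling the sample to oscillators goes back to [3]. The localisation step follows [3, 18]. The reverse channel combines the pure state embedding of [17] with the idea of random purification [16]. Lemma 5.2 is a variant of the conditioning arguments of [14, 15].

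Section 2 sets up the experiments and protocols, and Section 3 states the results. Section 4 describes the channels. Section 5 reduces the theorems to a series of lemmas, whose proofs are collected in Section 6.

## 2 Statistical experiments shared by two laboratories

Throughout, $d_A,d_B\ge2$, $d=d_Ad_B$, and logarithms are in base 2. The letter $h$ denotes a traceless Hermitian matrix. We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. An *involution* is a self-adjoint unitary.

We write $\mathrm{Sep}^\circ$ for the interior of the set of separable states among Hermitian matrices of trace one. It contains $\mathbf 1/d$ [22], and hence every faithful product state.

### 2.1 The Gaussian limit experiment

We use the coordinate-free form of the limit [1, Section 4.5], which also fixes our normalisation of the displacements. For Hermitian $L$ put $v_\rho(L)=\operatorname{Tr}\rho L^2-(\operatorname{Tr}\rho L)^2$.

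To a faithful state $\rho_0$ we attach fields $F(L)$, real linear in $L$ and with $F(\mathbf 1)=0$, satisfying the Weyl form of
$$
[F(L),F(L')]=\operatorname{Tr}(\rho_0[L,L'])\,\mathbf 1 .
$$
In a suitable basis the fields are $k$ classical coordinates $X_j$ and $m$ canonical pairs $(Q_j,P_j)$, where $k+2m=d^2-1$. They act on $\mathcal H_G=L^2(\mathbb R^k)\otimes L^2(\mathbb R^m)$ and generate the algebra $L^\infty(\mathbb R^k)\otimes\mathcal B(L^2(\mathbb R^m))$.

Let $\Phi^h$ be the normal state of this algebra in which every $F(L)$ has law $N(\operatorname{Tr}hL,\,v_{\rho_0}(L))$. Translations of phase space are channels taking $\Phi^h$ to $\Phi^{h+h'}$. They act continuously, so $\|\Phi^{h+h'}-\Phi^h\|_1\to0$ as $h'\to0$, uniformly in $h$.

For the sample we use the Cauchy–Schwarz inequality $\|Y\|_1^2\le\operatorname{Tr}Y^*\tau^{-1}Y$, valid for any faithful state $\tau$. It gives
$$
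\big\|(\rho+h/\sqrt n)^{\otimes n}-\rho^{\otimes n}\big\|_1^2\le\exp\big(\|\rho^{-1}\|\,\|h\|_2^2\big)-1. \tag{2.1}
$$

### 2.2 Protocols and their cost

In a *protocol with $E$ ebits*, the parties receive the sample and a maximally entangled state of Schmidt rank $D=2^E$. They apply arbitrary local operations and exchange finitely many classical messages of any finite length. Finally Bob discards his systems and Alice applies a channel which produces the output.

For a fixed transcript, the Kraus operators are products. Expand the entangled resource in its Schmidt basis, perform Bob's partial trace in an orthonormal basis, and dilate Alice's last channel. This shows that the dual of the resulting channel $T$ has the form
$$
T^*(Y)=\sum_xK_x^*\pi_x(Y)K_x,\qquad K_x=\sum_{i=1}^DK_{x,i}\otimes\langle b_{x,i}|. \tag{2.2}
$$
Here $\pi_x$ is a unital $*$-representation of the output algebra, $K_{x,i}$ is defined on Alice's $n$ systems, and $b_{x,i}$ is a vector of Bob's $n$ systems. The lower bounds use only (2.2).

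### 2.3 The Fisher information of the output

Let $\rho$ be faithful, and let $L$ be Hermitian with $\operatorname{Tr}\rho L=0$. Put $L\circ\rho=(L\rho+\rho L)/2$. For a bounded self-adjoint output observable $Y$, let
$$
m_Y(s)=\operatorname{Tr}\big[(\rho+s\,L\circ\rho/\sqrt n)^{\otimes n}\,T^*(Y)\big].
$$
The Fisher information of the output, in the sense of the symmetric logarithmic derivative, is
$$
J_{T,\rho}(L)=\sup_Y\big\{2m_Y'(0)-\operatorname{Tr}\rho^{\otimes n}T^*(Y^2)\big\}. \tag{2.3}
$$
For a classical output this is the usual Fisher information. For the sample itself it equals $v_\rho(L)$.

Let $F_n(L)=n^{-1/2}\sum_tL_t$, where $L_t$ acts on copy $t$. The derivative of the input at $s=0$ is $F_n(L)\circ\rho^{\otimes n}$. Expanding a square therefore gives
$$
v_\rho(L)-J_{T,\rho}(L)=\inf_Y\sum_x\big\|\big(K_xF_n(L)-\pi_x(Y)K_x\big)(\rho^{\otimes n})^{1/2}\big\|_2^2. \tag{2.4}
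$$

## 3 The main theorem

Let $\theta\mapsto\rho_\theta$, with $\theta\in\mathbb R^{d^2-1}$, be a $C^1$ chart around a faithful state $\rho_0$. Its derivative $\dot\rho$ at $0$ is a linear bijection onto the traceless Hermitian matrices. Let $1\le r_n=o(\sqrt n)$. This covers the parametrisation and the neighbourhoods of [1]. Define $E_n(\varepsilon)$ as the least number of ebits in a protocol $T_n$ such that
$$
\sup_{\|\theta\|\le r_n}\big\|T_n(\rho_{\theta/\sqrt n}^{\otimes n})-\Phi^{\dot\rho\theta}\big\|_1\le\varepsilon .
$$

**Theorem 3.1.**

1. *For every faithful $\rho_0$ and every $\varepsilon>0$ there is $C$ such that $E_n(\varepsilon)\le C\log n$ for all large $n$. The protocol uses at most $C$ messages.*
2. *If $\rho_0\in\mathrm{Sep}^\circ$, there are $\varepsilon_0>0$ and $C'$ such that $E_n(\varepsilon)\ge\frac1{10}\log n-C'$ for all $\varepsilon\le\varepsilon_0$ and all large $n$.*

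By a diagonal argument, any supply of ebits growing faster than $\log n$ allows an error tending to zero. The lower bound comes from a stronger statement, which allows an arbitrary output.

**Theorem 3.2.** *Let $\mathcal S\subset\mathrm{Sep}^\circ$ be compact. There is $c>0$ with the following property. If a protocol $T$ on $n$ copies uses $E$ ebits and $2^E\le cn^{1/10}$, then for every $\rho\in\mathcal S$ there is a Hermitian $L\neq0$ with $\operatorname{Tr}\rho L=0$ and*
$$
J_{T,\rho}(L)\le(1-c)\,v_\rho(L).
$$

The first consequence is a mixed state counterpart of the self-teleportation of [7]. It involves no shrinking neighbourhood.

**Corollary 3.3.** *Let $\mathcal S$ be a compact set of faithful states and let $\varepsilon>0$. For large $n$ there is a protocol with $O(\log n)$ ebits whose output, held entirely by Alice, satisfies*
$$
\sup_{\rho\in\mathcal S}\|T(\rho^{\otimes n})-\rho^{\otimes n}\|_1\le\varepsilon .
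$$
*If $\mathcal S$ contains a nonempty open set of separable states and $\varepsilon$ is small enough, then $\frac1{10}\log n-O(1)$ ebits are necessary.*

The second concerns estimation. Let $\mathcal R_n(E)$ be the minimax risk for estimating $h$ from $(\rho_0+h/\sqrt n)^{\otimes n}$ with $E$ ebits. The loss is $\|\hat h-h\|_2^2$, and $h$ ranges over a fixed ball $\|h\|_2\le M$. Let $\mathcal R_n(\infty)$ be the risk with unrestricted measurements.

**Corollary 3.4.** *For every faithful $\rho_0$ and all $M,\varepsilon>0$, there is $C$ such that $\mathcal R_n(\lceil C\log n\rceil)\le\mathcal R_n(\infty)+\varepsilon$ for large $n$.*

*If $\rho_0=\mathbf 1/d$ and $M$ is large enough, there are $c,\varepsilon_1>0$ such that $\mathcal R_n(E)\ge\mathcal R_n(\infty)+\varepsilon_1$ whenever $n$ is large and $2^E\le cn^{1/10}$.*

**Remark 3.5.** We determine the order of the cost in $n$ at fixed error. We do not claim that $1/10$ is the best constant, and we do not decide whether $C$ must diverge as $\varepsilon\to0$. Unlike [1], we give no polynomial rate for the error. No lower bound is claimed outside $\mathrm{Sep}^\circ$, where the sample may itself supply entanglement.

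## 4 Explicit form of the channels

### 4.1 A collective gate

Let $Z$ be an involution on an auxiliary register of Alice, and let $a,b$ be involutions on $\mathbb C^{d_A}$ and $\mathbb C^{d_B}$. Let
$$
\mathcal N_{b,\eta}(\tau)=(1-\eta)\tau+\tfrac\eta2\big(\tau+(\mathbf 1\otimes b)\tau(\mathbf 1\otimes b)\big)
$$
be the channel which measures $b$ with probability $\eta$ and forgets the result. The next lemma is the only place where entanglement is spent.

**Lemma 4.1.** *Fix $s\in\mathbb R$, $\eta\in(0,1)$ and $\varepsilon>0$. For large $n$, the channel*
$$
\mathcal N_{b,\eta}^{\otimes n}\circ\operatorname{Ad}\exp\big(is\,Z\otimes F_n(a\otimes b)\big)
$$
*can be implemented within $\varepsilon$ in diamond norm, using $O(\log n)$ ebits and three classical messages.*

### 4.2 Description of $T_n$

Fix a faithful $\rho_0$, and let Alice's register $\mathcal K$ be a copy of $\mathcal H_G$. A *circuit* is a finite product of unitaries on $\mathcal K\otimes\mathcal H_G$ of the two forms
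$$
U\otimes\mathbf 1,\qquad\exp\big(is\,Z\otimes F(a\otimes b)\big),
$$
where $Z,a,b$ are involutions. Given an initial state $\omega$ of the register, let $\mathcal C(h)$ be its state after the circuit has acted on $\omega\otimes\Phi^h$.

We first show that a circuit can move the Gaussian system into the register.

**Lemma 4.2.** *For all $\varepsilon,R>0$ there are a circuit, a state $\omega$ and a channel $\Lambda$ such that $\|\Lambda(\mathcal C(h))-\Phi^h\|_1\le\varepsilon$ whenever $\|h\|_2\le R$.*

We then run this circuit on the sample by means of Lemma 4.1. The base point must be allowed to move, since it will be chosen by a preliminary estimate.

**Lemma 4.3.** *Fix a circuit, $\omega$, and $\varepsilon,R>0$. There are $\delta,C,n_0$ such that the following holds for all $n\ge n_0$ and all states $\rho'$ with $\|\rho'-\rho_0\|_2\le\delta$. Some protocol with at most $C\log n$ ebits and $C$ messages maps $(\rho'+h/\sqrt n)^{\otimes n}$ to within $\varepsilon$ of $\mathcal C(h)$ in trace norm, for all $\|h\|_2\le R$.*

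### 4.3 Description of $S_n$

The reverse channel is applied by Alice alone and costs nothing. We need it for a moving base point and without a condition on the spectrum, so we include a proof.

**Lemma 4.4.** *For all $\varepsilon,R>0$ there are $\delta,n_0$ such that the following holds for all $n\ge n_0$ and all states $\rho'$ with $\|\rho'-\rho_0\|_2\le\delta$. Some channel maps $\Phi^h$ to within $\varepsilon$ of $(\rho'+h/\sqrt n)^{\otimes n}$ in trace norm, for all $\|h\|_2\le R$.*

## 5 Main steps of the proof

### 5.1 The upper bounds

Let $\rho$ be the true state and fix a small $\nu>0$. The parties measure $\lceil\nu n\rceil$ copies with informationally complete local measurements. Linear inversion gives an estimate $\hat\rho$ of trace one with $\mathbb E\|\hat\rho-\rho\|_2^2\le C_d/(\nu n)$.

Let $n'$ be the number of remaining copies, and put
$$
h=\sqrt{n'}\,(\rho-\hat\rho),\qquad\Delta=h-\sqrt n\,(\rho-\hat\rho).
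$$
For large $n$ we have $\mathbb E\|\Delta\|_2^2\le4C_d\nu$. We choose $\nu$ so that $\Delta$ is as small as required with probability close to one. We then choose $R$ so that $\|h\|_2\le R$ with probability close to one. Outside these events the output is irrelevant.

*Proof of Theorem 3.1(1).* Here $\rho=\rho_{\theta/\sqrt n}$. Since $r_n=o(\sqrt n)$, on the event $\|h\|_2\le R$ the estimate $\hat\rho$ tends to $\rho_0$ uniformly. Lemmas 4.2 and 4.3, with $\rho'=\hat\rho$ and $n'$ copies, give Alice a state as close as we wish to $\Phi^h$.

Define $\hat\theta$ by $\hat\rho=\rho_{\hat\theta/\sqrt n}$. As the chart is $C^1$,
$$
\sqrt n(\rho-\hat\rho)=\dot\rho(\theta-\hat\theta)+o(1)
$$
uniformly on this event. Alice translates her state by $\dot\rho\hat\theta$. The new mean is $\dot\rho\theta+\Delta+o(1)$, and continuity of translations finishes the proof. $\square$

*Proof of the upper bounds in the corollaries.* For each $\rho_0\in\mathcal S$ take a radius $\delta$ which works in Lemmas 4.3 and 4.4. Cover $\mathcal S$ by finitely many of the balls of radius $\delta/2$. For large $n$, on the event $\|h\|_2\le R$, the estimate $\hat\rho$ lies within $\delta$ of one of their centres.

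Using that centre, the parties produce $\Phi^h$ approximately. Alice then applies Lemma 4.4 with $\rho'=\hat\rho$ and $n$ copies. Her output is close to
$$
(\hat\rho+h/\sqrt n)^{\otimes n}=(\rho+\Delta/\sqrt n)^{\otimes n},
$$
which is close to $\rho^{\otimes n}$ by (2.1). This proves the upper bound in Corollary 3.3.

In Corollary 3.4, projecting an estimator onto the ball $\|h\|_2\le M$ does not increase its loss, and bounds the loss by $4M^2$. Alice therefore reconstructs the sample and applies a nearly optimal unrestricted measurement. $\square$

### 5.2 Collective observables increase the Schmidt rank

In this subsection and in Sections 6.5–6.7, constants depend only on $d$ and on a number $\kappa>0$.

For $1\le t\le n$ fix states $\rho_t^A,\rho_t^B\ge\kappa\mathbf 1$. Let $\mathcal X$ be the tensor product of Alice's $n$ systems with an arbitrary Hilbert space, and let $\mathcal Y$ be Bob's $n$ systems. For a matrix $a$, let $a^{(t)}$ denote
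$$
(\rho_t^A)^{1/2}\,a\,(\rho_t^A)^{-1/2}
$$
acting on Alice's system $t$. Define $b^{(t)}$ in the same way for Bob. These operators need not be Hermitian, but $\|a^{(t)}\|\le\kappa^{-1/2}\|a\|$.

Choose orthonormal bases $(a_k)$ and $(b_l)$ of the traceless Hermitian matrices on the two sides. We gather all the collective observables into one operator $X$, by setting
$$
u_t\xi=\sum_k|k\rangle\otimes a_k^{(t)}\xi,\qquad w_t\zeta=\sum_l|l\rangle\otimes b_l^{(t)}\zeta,\qquad X=\frac1{\sqrt n}\sum_tu_t\otimes w_t .
$$
The label $k$ belongs to Alice's side and $l$ to Bob's. For fixed $D$ and a unit vector $\Psi\in\mathcal X\otimes\mathcal Y$, let
$$
e(\Psi)=\inf\big\{\|X\Psi-\Upsilon\|^2:\ \Upsilon\text{ has Schmidt rank at most }d^2D\big\}.
$$
Our aim is to bound $e(\Psi)$ from below. Define the $n\times n$ Gram matrices
$$
(G_A)_{st}=\langle u_s\Psi,u_t\Psi\rangle,\qquad(G_B)_{st}=\langle w_s\Psi,w_t\Psi\rangle .
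$$
Either matrix may have a large kernel, for instance when a party's systems are paired into singlets. The first lemma says that they nevertheless overlap in many directions. A bar denotes complex conjugation of the entries.

**Lemma 5.1.** *There is $\gamma>0$ such that, for all $n$ and all unit vectors $\Psi$, the matrix $G_A^{1/2}\,\overline{G}_B^{\,1/2}$ has at least $\gamma n$ singular values which are at least $\gamma$.*

This is enough for a product vector. For an entangled vector $\Psi=\sum_i\sqrt{p_i}\,\xi_i\otimes\zeta_i$, written in Schmidt form, different terms could cancel. Their interference is described by the matrices
$$
(\Gamma_A^{ij})_{st}=\langle u_s\xi_i,u_t\xi_j\rangle,\qquad(\Gamma_B^{ij})_{st}=\langle w_s\zeta_i,w_t\zeta_j\rangle .
$$
The second lemma removes most of the interference at a small price in $e$.

**Lemma 5.2.** *Let $\lambda\ge1$ and let $\Psi_0$ be a unit vector of Schmidt rank at most $D$. There is another such vector $\Psi$ with $e(\Psi)\le e(\Psi_0)+2/\lambda$ and*
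$$
\sqrt{p_ip_j}\,\big\|\Gamma_A^{ij}-\delta_{ij}G_A\big\|_1\le C\sqrt{\lambda n}\qquad\text{for all }i,j. \tag{5.1}
$$
*The same inequality holds for $\Psi$ with $B$ in place of $A$.*

Together these give the bound we need.

**Lemma 5.3.** *There is $c_1>0$ such that, if $D\le c_1n^{1/10}$, then $e(\Psi)\ge c_1$ for every unit vector of Schmidt rank at most $D$.*

*Proof of Theorem 3.2.* We first write the states of $\mathcal S$ as mixtures of well conditioned products. Let $\mathcal D$ depolarise each of the two factors slightly. By compactness, $\mathcal D^{-1}(\rho)$ is separable for all $\rho\in\mathcal S$ if the depolarisation is weak enough. Hence every $\rho\in\mathcal S$ is a mixture of states $\rho^A\otimes\rho^B$ with $\rho^A,\rho^B\ge\kappa\mathbf 1$, where $\kappa>0$ depends only on $\mathcal S$.

Take $c=c_1/(2d^2)$ and suppose that the conclusion fails at $\rho$. Apply (2.4) to the centred version of each $a_k\otimes b_l$, and absorb the centring constant into $Y$. Since $v_\rho(a_k\otimes b_l)\le1$, we obtain observables $Y_{kl}$ such that
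$$
\sum_x\sum_{k,l}\big\|\big(K_xF_n(a_k\otimes b_l)-\pi_x(Y_{kl})K_x\big)\tau^{1/2}\big\|_2^2\le d^2c \tag{5.2}
$$
for $\tau=\rho^{\otimes n}$.

The left side is linear in $\tau$. So (5.2) also holds for some product $\tau=\bigotimes_t(\rho_t^A\otimes\rho_t^B)$ of the above kind. Moreover $\sum_x\|K_x\tau^{1/2}\|_2^2=1$. Thus for some $x$ with $K_x\ne0$, the inner sum in (5.2) is at most $d^2c\,\|K_x\tau^{1/2}\|_2^2$.

Regard the normalised Hilbert–Schmidt operator $\tau^{1/2}K_x^*$ as a unit vector $\Psi$, placing the conjugate of the representation space of $\pi_x$ on Alice's side. By (2.2) its Schmidt rank is at most $D$. Taking adjoints in (5.2) gives
$$
\Big\|X\Psi-\sum_{k,l}|k\rangle|l\rangle\otimes\tilde Y_{kl}\Psi\Big\|^2\le d^2c,
$$
where $\tilde Y_{kl}$ is right multiplication by $\pi_x(Y_{kl})$. This operator acts on Alice's side, so the subtracted vector has Schmidt rank at most $(d_B^2-1)D$. Therefore $e(\Psi)\le c_1/2$, contradicting Lemma 5.3. $\square$

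### 5.3 The remaining lower bounds

*Proof of Theorem 3.1(2).* Let $c$ be the constant of Theorem 3.2 for $\mathcal S=\{\rho_0\}$. We show that a protocol with small enough error has $J_{T,\rho_0}(L)>1-c$ for all centred $L$ with $v_{\rho_0}(L)=1$, once $n$ is large. Theorem 3.2 then gives $2^E>cn^{1/10}$. Such $L$ form a compact set, and the estimates below are uniform on it.

Put $h=L\circ\rho_0$. In the state $\Phi^{sh}$, the field $F(L)$ has law $N(s,1)$. Let $Y$ be $F(L)$ clipped to $[-R,R]$, and put $m(s)=\Phi^{sh}(Y)$. Choose $R$ so that
$$
2m'(0)-\Phi^0(Y^2)\ge1-c/2 .
$$
By (2.1) and differentiability of the chart, $|m_Y(s)-m(s)|\le R\varepsilon+o(1)$ on a fixed interval around zero.

To compare the derivatives, let $\rho_s=\rho_0+sh/\sqrt n$. The second derivative of $\rho_s^{\otimes n}$ is $2/n$ times a sum of $\binom n2$ terms, each having $h$ in two places. These terms are orthogonal for the inner product $\operatorname{Tr}A^*(\rho_s^{\otimes n})^{-1}B$, because $\operatorname{Tr}h=0$. The trace norm of the second derivative is therefore at most $\sqrt2\operatorname{Tr}h\rho_s^{-1}h$.

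Thus $|m_Y''|\le CR$, and also $|m''|\le CR$. A difference quotient with step $\sqrt\varepsilon$ gives $|m_Y'(0)-m'(0)|\le CR\sqrt\varepsilon+o(1)$. By (2.3),
$$
J_{T,\rho_0}(L)\ge1-c/2-CR\sqrt\varepsilon-R^2\varepsilon-o(1).
$$
This exceeds $1-c$ for a small fixed $\varepsilon=\varepsilon_0$ and large $n$. $\square$

*Proof of the lower bound in Corollary 3.3.* Choose $\rho_0$ in the open set. Once Alice holds the sample, she can play both roles in the protocol of Theorem 3.1(1), with error $\varepsilon_0/2$ and at no cost. If $\varepsilon\le\varepsilon_0/2$, Theorem 3.1(2) applies to the combined protocol. $\square$

*Proof of the lower bound in Corollary 3.4.* Put $p=d^2-1$. At $\mathbf 1/d$ the limit experiment is classical, with law $N(h,d^{-1}\mathbf 1_p)$ in orthonormal coordinates. By Lemmas 4.2 and 4.3, the observation projected onto the ball gives $\limsup\mathcal R_n(\infty)\le p/d$.

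Apply Theorem 3.2 to a small closed ball around $\mathbf 1/d$. Uniformly in $\|h\|_2\le M$, the Fisher matrix $I(h)$ of the protocol is at most $d+o(1)$ in every unit direction, and at most $(1-c)d+o(1)$ in some unit direction. Hence $\operatorname{Tr}I(h)\le d(p-c)+o(1)$.

The van Trees inequality [21] states that, for a smooth compactly supported prior with total Fisher information $I_0$, the Bayes quadratic risk is at least $p^2/(\mathbb E\operatorname{Tr}I+I_0)$. We may take $I_0=O(M^{-2})$. For large $M$ and $n$, this bound exceeds $p/d$ by a positive constant. $\square$

## 6 Technical proofs

### 6.1 Proof of Lemma 4.1 on collective gates

Put $g=s/\sqrt n$. For large $n$ the equations
$$
\cos(\beta\mp\alpha)=\sqrt{1-\eta}\,(\cos g\pm\sin g)
$$
have a solution with $\alpha=O(n^{-1/2})$. It satisfies
$$
\cos\alpha\cos\beta=\sqrt{1-\eta}\cos g,\qquad\sin\alpha\sin\beta=\sqrt{1-\eta}\sin g .
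$$

For each $t$, Bob creates a flag qubit with the isometry
$$
\cos\alpha\,|0\rangle\otimes\mathbf 1+i\sin\alpha\,|1\rangle\otimes b_t .
$$
Suppose for now that he sends all the flags to Alice. She applies $Za_t$ controlled on flag $t$. She then measures that flag in the basis $\cos\beta|0\rangle+\sin\beta|1\rangle$, $-\sin\beta|0\rangle+\cos\beta|1\rangle$. In terms of the commuting involutions $C_t=Za_tb_t$, the two Kraus operators are
$$
\begin{aligned}
\cos\alpha\cos\beta+i\sin\alpha\sin\beta\,C_t&=\sqrt{1-\eta}\;e^{igC_t},\\
-\cos\alpha\sin\beta+i\sin\alpha\cos\beta\,C_t&=\sqrt\eta\;e^{ig'C_t},
\end{aligned}
$$
for some real $g'$.

Alice announces the copies with the second outcome. On each of them Bob measures $b_t$ and returns the result $y_t=\pm1$. Alice applies $e^{i(g-g')y_tZa_t}$. After the records are discarded, copy $t$ has undergone $e^{igC_t}$ followed by $\mathcal N_{b,\eta}$. This is exactly the required channel.

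It remains to send the flags cheaply. Since each $b_t$ is unitary, the number of flags equal to 1 is binomial with mean $n\sin^2\alpha=O(1)$. This holds for every input, including inputs entangled with other systems. Bob tests whether the number is at most $w$, and resets the flags if it is not. By Markov's inequality the test fails with probability $O(1/w)$, so it changes the channel by $O(w^{-1/2})$ in diamond norm.

Choose $w$, independent of $n$, so that this error is at most $\varepsilon$. The flags now lie in a space of dimension at most $(n+1)^w$. Bob teleports it using $\lceil w\log(n+1)\rceil$ ebits and one message. $\square$

### 6.2 Proof of Lemma 4.2 on extracting the Gaussian state

Let $\mathfrak G$ be the closure of the set of circuits in the unitary group, for the strong operator topology. It is a group. We claim that it contains $e^{iY\otimes F(L)}$ for every self-adjoint $Y$ on $\mathcal K$ and every Hermitian $L$.

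First let $L=a\otimes b$ be a product of involutions. If $Y$ has finite spectrum, it is a real combination of commuting involutions, and the unitary is a circuit. For general $Y$, approximate the identity function pointwise by functions with finitely many values, and use dominated convergence in the joint spectral measure.

Products of involutions span the Hermitian matrices over $\mathbb R$. The claim now follows from the Weyl relation
$$
e^{iY\otimes F(L)}e^{iY\otimes F(L')}=e^{iY\otimes F(L+L')}\big(e^{-\frac12Y^2\operatorname{Tr}\rho_0[L,L']}\otimes\mathbf 1\big),
$$
whose last factor is a unitary on the register.

For each oscillator $(Q,P)$, let $(q,p)$ be its counterpart in the register. The product
$$
e^{-ip\otimes Q}\,e^{iq\otimes P}\,e^{-ip\otimes Q}
$$
moves positions by $(q,Q)\mapsto(q+Q,Q)\mapsto(q+Q,-q)\mapsto(Q,-q)$. It therefore transfers the oscillator into the register.

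For each classical coordinate $X_j$, apply $e^{-ip_j\otimes X_j}$, where $p_j$ is the momentum of a pointer in the register. Let $\Lambda$ measure the pointer positions and keep the oscillators. The result is $\Phi^h$ translated by the random initial pointer positions. If these are concentrated enough near zero in $\omega$, the error is at most $\varepsilon/2$ for every $h$.

The unitary just described belongs to $\mathfrak G$. Represent the states $\Phi^h$ by translates of one density operator on $\mathcal H_G$. For $\|h\|_2\le R$ these form a compact set in trace norm. Strong convergence of unitaries gives uniform trace norm convergence on such a set, so some circuit adds an error of at most $\varepsilon/2$. $\square$

### 6.3 Proof of Lemma 4.3 on running a circuit on the sample

Let the gates involving fields have data $(s_j,Z_j,a_j,b_j)$, for $1\le j\le N$. Put $\mathcal N_j=\mathcal N_{b_j,\eta}$. The noise shifts the mean of later observables, so we centre each of them at the state current when it is used:
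$$
\rho'_1=\rho',\qquad\rho'_{j+1}=\mathcal N_j(\rho'_j),\qquad\ell_j=a_j\otimes b_j-\operatorname{Tr}\big(\rho'_j\,a_j\otimes b_j\big)\mathbf 1 .
$$
Replace gate $j$ by $\mathcal N_j^{\otimes n}\circ\operatorname{Ad}e^{is_jZ_j\otimes F_n(\ell_j)}$. This differs from the channel of Lemma 4.1 only by a unitary on the register.

Insert the spectral projections of each $Z_j$. For $z\in\{\pm1\}^N$, let $M_z$ be the resulting product of projections and register unitaries. The final state of the register is
$$
\sum_{z,z'}M_z\,\omega\,M_{z'}^*\;\chi_n(z,z')^n, \tag{6.1}
$$
where
$$
\chi_n(z,z')=\operatorname{Tr}\big[\Theta_N\cdots\Theta_1(\rho'+h/\sqrt n)\big],\qquad
\Theta_j(\tau)=\mathcal N_j\big(e^{is_jz_j\ell_j/\sqrt n}\,\tau\,e^{-is_jz'_j\ell_j/\sqrt n}\big).
$$

The coefficient of $n^{-1/2}$ in $\chi_n$ is $\operatorname{Tr}h+i\sum_js_j(z_j-z'_j)\operatorname{Tr}\rho'_j\ell_j=0$. Hence
$$
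\chi_n=1+q_{z,z'}(\eta,\rho',h)/n+O(n^{-3/2}),
$$
where $q_{z,z'}$ is a polynomial. The remainder is uniform over $\eta\in[0,1]$, states $\rho'$ and $\|h\|_2\le R$. So $\chi_n^n\to e^{q_{z,z'}}$ uniformly.

For $\eta=0$ and $\rho'=\rho_0$, the number $\chi_n$ is the expectation of an ordered product $\prod_re^{iL_r/\sqrt n}$ with centred $L_r$. Writing $L=\sum_rL_r$, we find
$$
q_{z,z'}=i\operatorname{Tr}hL-\tfrac12v_{\rho_0}(L)-\tfrac12\sum_{r<r'}\operatorname{Tr}\rho_0[L_r,L_{r'}] .
$$
By the Weyl relations, $e^{q_{z,z'}}=\Phi^h\big(\prod_re^{iF(L_r)}\big)$. In this case the limit of (6.1) is therefore $\mathcal C(h)$.

The sum (6.1) is finite and each $q_{z,z'}$ is continuous. We can thus fix $\eta>0$ and $\delta>0$ so that (6.1) is within $\varepsilon/2$ of $\mathcal C(h)$ for large $n$, uniformly in $\rho'$ and $h$. Finally, implement each gate by Lemma 4.1 with error $\varepsilon/(2N)$. $\square$

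### 6.4 Proof of Lemma 4.4 on the reverse channel

We regard a $d\times d$ matrix $y$ as a purification of $yy^*$, with the Hilbert–Schmidt inner product. Let $\Omega=\rho_0^{1/2}$ and $\mathcal V=\Omega^\perp$. For $v\in\mathcal V$ put $h(v)=v\Omega+\Omega v^*$. For centred Hermitian $L,L'$ we have
$$
\|L\Omega\|^2=v_{\rho_0}(L),\qquad 2\operatorname{Re}\langle L\Omega,v\rangle=\operatorname{Tr}Lh(v),\qquad2i\operatorname{Im}\langle L\Omega,L'\Omega\rangle=\operatorname{Tr}\rho_0[L,L'] . \tag{6.2}
$$
Let $\Pi$ be the real orthogonal projection of $\mathcal V$ onto the space of these vectors $L\Omega$, and write $\Pi f=L_f\Omega$.

*From $\Phi^h$ to coherent states.* Define
$$
\sigma(f,g)=\operatorname{Im}\langle f,g\rangle-\operatorname{Im}\langle\Pi f,\Pi g\rangle,\qquad N(f)=\tau\|\Pi f\|^2+\tau'\|f-\Pi f\|^2 .
$$
The form $\sigma$ vanishes when both arguments lie in the range of $\Pi$. So for any $\tau>0$ we can choose $\tau'\ge1$ with $\sigma(f,g)^2\le N(f)N(g)$ for all $f,g$. This is the condition for the existence of a centred Gaussian ancilla whose fields $F'(f)$ have variances $N(f)$ and commutators $2i\sigma(f,g)$ [19].

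The fields $F(L_f)+F'(f)$ have commutators $2i\operatorname{Im}\langle f,g\rangle$. By the Stone–von Neumann theorem they generate a copy of the bounded operators on the Fock space over $\mathcal V$. Adding the ancilla and restricting to this algebra is a channel.

In the output of this channel, the field with index $f$ is normal with mean $\operatorname{Tr}hL_f$ and variance $\|\Pi f\|^2+N(f)$. In the coherent state with amplitude $v$, it has mean $2\operatorname{Re}\langle f,v\rangle$ and variance $\|f\|^2$. The output is therefore a mixture of coherent states with Gaussian amplitude $v$, where $2\operatorname{Re}\langle f,v\rangle$ has mean $\operatorname{Tr}hL_f$ and variance
$$
\tau\|\Pi f\|^2+(\tau'-1)\|f-\Pi f\|^2 .
$$
By (6.2), $\mathbb E\|h(v)-h\|_2^2\le d^2\tau$.

*From coherent states to the sample.* Identify the part of Fock space with at most $n$ particles with the $n$-th symmetric power of $\mathbb C\Omega\oplus\mathcal V$, and replace the remaining part by the vacuum. Under this identification,
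$$
(\Omega+v/\sqrt n)^{\otimes n}=\bigoplus_{j\le n}\Big(\tbinom nj n^{-j}\Big)^{1/2}v^{\otimes j}.
$$
After normalisation this converges to the coherent vector with amplitude $v$, uniformly for bounded $v$.

Choose a unitary $u$ on the space of matrices with $u\Omega=\rho'^{1/2}$, such that $\|u-\mathbf 1\|\to0$ as $\delta\to0$. Apply $u^{\otimes n}$ and discard the purifying systems. The coherent state is mapped to within $o(1)$ of
$$
\big(\rho'+h'(v)/\sqrt n+O(1/n)\big)^{\otimes n},\qquad h'(v)=(uv)\rho'^{1/2}+\rho'^{1/2}(uv)^* .
$$
Moreover $h'(v)\to h(v)$ as $\delta\to0$, uniformly for bounded $v$.

Now choose $\tau$ small, then $\tau'$, then a bound on $v$ which holds with probability close to one for all $\|h\|_2\le R$, and finally $\delta$ and $n_0$. Inequality (2.1) gives the result. $\square$

### 6.5 Proof of Lemma 5.1 on the overlap of fluctuations

For $f\in\mathbb C^n$ write $a(f)=\sum_tf_ta^{(t)}$. We first show that a coefficient vector which almost annihilates $\Psi$ cannot have an isolated extreme entry.

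**Lemma 6.1.** *Consider a sequence of configurations as in Section 5.2, with $d,\kappa$ fixed. For each, take a unit vector $\Psi$, a site $t$, and $f\in\mathbb C^n$ with $\|f\|\le1$. Suppose that $f_t\to x>0$, and that for every traceless $a$,*
$$
\|a(f)\Psi\|\to0,\qquad\|a(f)^*\Psi\|=O(1).
$$
*Then for every $\epsilon>0$ there is eventually a site $s\ne t$ with $\operatorname{Re}f_s>x-\epsilon$. The same holds on Bob's side.*

*Proof.* Products of vectors in $\mathbb C^n$ are taken entrywise, so that $[a(f),a'(g)]=[a,a'](fg)$. For $j\ge2$ we have $\sum_s|f_s|^j\le1$. Hence $a'(f^j)$ and $[a(f)^*,a'(f^j)]$ are bounded in operator norm, uniformly in $n$ and $j$.

We claim that $a(f^j)\Psi\to0$ for every $j\ge1$ and every traceless $a$. The case $j=1$ is assumed. For the induction step put
$$
Y=a(f),\qquad Y'=a'(f^j),\qquad Z=[Y,Y']=[a,a'](f^{j+1}).
$$
Then
$$
\|Z\Psi\|^2=\langle Y^*Z\Psi,Y'\Psi\rangle-\langle Y'^*Z\Psi,Y\Psi\rangle .
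$$
The vector $Y^*Z\Psi=ZY^*\Psi+[Y^*,Z]\Psi$ is bounded. The vector $Y'^*Z\Psi$ is bounded for the same reason if $j=1$, and by the operator norm bounds if $j\ge2$. Thus $Z\Psi\to0$. Commutators of traceless matrices span the traceless matrices, so the claim follows.

Suppose that, along a subsequence, $\operatorname{Re}f_s\le x-\epsilon$ for all $s\ne t$. For fixed $N$ put
$$
g_s=f_s^2\,e^{N(f_s-f_t)}.
$$
Expanding the exponential and using the claim and the uniform norm bounds, we get $a(g)\Psi\to0$. On the other hand, eventually
$$
\|a(g)-f_t^2a^{(t)}\|\le C\|a\|e^{-N\epsilon/2}.
$$
Since $N$ is arbitrary, $a^{(t)}\Psi\to0$ for all traceless $a$. This is impossible, because $\sum_k(a_k^{(t)})^2=(d_A-d_A^{-1})\mathbf 1$. $\square$

*Proof of Lemma 5.1.* For $\delta\in(0,1)$, let $P$ and $Q$ be the spectral projections of $G_A$ and $\overline G_B$ on $(\delta,\infty)$. We claim that for some $\delta$ the inequality
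$$
\|PQ\|_2^2\ge\delta n \tag{6.3}
$$
holds in every configuration.

Otherwise there is a sequence of counterexamples with $\delta\to0$. Let $(e_t)$ be the standard basis of $\mathbb C^n$, and put
$$
f^{[t]}=(\mathbf 1-P)e_t,\qquad g^{[t]}=(\mathbf 1-Q)Pe_t .
$$
These vectors have norm at most one. By the definition of $P$ and $Q$,
$$
\sum_k\|a_k(f^{[t]})\Psi\|^2\le\delta,\qquad\sum_l\|b_l(\overline{g^{[t]}})\Psi\|^2\le\delta .
$$
We also have $\sum_t\|e_t-f^{[t]}-g^{[t]}\|^2=\|QP\|_2^2<\delta n$, and
$$
\sum_t\sum_k\|a_k(f^{[t]})^*\Psi\|^2\le Cn,\qquad\sum_t\sum_l\|b_l(\overline{g^{[t]}})^*\Psi\|^2\le Cn .
$$
Indeed, each of the last two sums is the squared Hilbert–Schmidt norm of a matrix with $n$ bounded columns multiplied by a contraction.

By Markov's inequality there is a site $t$ at which the summands of all three sums over $t$ are at most four times their averages. Write $f,g$ for the corresponding vectors, so that $\|e_t-f-g\|\to0$. Pass to a subsequence on which $f_t=(\mathbf 1-P)_{tt}\to x\in[0,1]$. Then $g_t\to1-x$. Since $\mathbf 1-P$ is a projection,
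$$
\sum_{s\ne t}|f_s|^2=f_t-f_t^2\longrightarrow x(1-x)\le\tfrac14 . \tag{6.4}
$$

If $x>0$, Lemma 6.1 gives $s\ne t$ with $\operatorname{Re}f_s\ge x-o(1)$. If $x<1$, the same lemma applied to $\bar g$ on Bob's side gives $r\ne t$ with $\operatorname{Re}f_r\le-(1-x)+o(1)$. When both apply, the signs show that $s\ne r$. In every case the left side of (6.4) is at least
$$
x^2+(1-x)^2-o(1)\ge\tfrac12-o(1).
$$
This contradiction proves (6.3).

The singular values of $PQ$ are at most one, so by (6.3) at least $\delta n/2$ of them are at least $\sqrt{\delta/2}$. Moreover
$$
PQ=(PG_A^{-1/2})\,G_A^{1/2}\overline G_B^{\,1/2}\,(\overline G_B^{\,-1/2}Q),
$$
where inverses are taken on the supports. The outer factors have norm at most $\delta^{-1/2}$. The lemma follows with $\gamma=\min\{\delta/2,\ \delta\sqrt{\delta/2}\}$. $\square$

### 6.6 Proof of Lemma 5.2 on removing interference

Let $\operatorname{pur}(\Psi)=\sum_ip_i^2$ be the purity of either marginal. Among unit vectors of Schmidt rank at most $D$, choose $\Psi$ for which $\operatorname{pur}-\lambda e$ is within $1/n$ of its supremum. Comparing with $\Psi_0$ gives $e(\Psi)\le e(\Psi_0)+2/\lambda$.

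We describe a family of local measurements which hardly increase $e$. By the choice of $\Psi$, they can hardly increase the purity, and this will give (5.1).

Let $V_{t,\mu}$, for $1\le\mu\le d_A^2$, be the clock-and-shift unitaries on Alice's system $t$. Let $\mathcal I=\mathbb C^n\otimes\mathbb C^{d_A^2}$ and define the isometry
$$
\mathcal E=\frac1{d_A\sqrt n}\sum_{t,\mu}|t,\mu\rangle\otimes V_{t,\mu}.
$$
Conjugation by $V_{t,\mu}$ changes only one term of $X$. Averaging over $\mu$ annihilates that term, because each $a_k^{(t)}$ is traceless. Therefore
$$
\|X\mathcal E-\mathcal EX\|\le C/\sqrt n,\qquad\mathcal E^*X\mathcal E=(1-1/n)X .
$$
It follows that $X\mathcal E=(1-1/n)\mathcal EX+R$, where $R=(\mathbf 1-\mathcal E\mathcal E^*)(X\mathcal E-\mathcal EX)$. The range of $R$ is orthogonal to that of $\mathcal E$, and $\|R\|^2\le C/n$. So for every $\Upsilon$,
$$
\|X\mathcal E\Psi-(1-1/n)\mathcal E\Upsilon\|^2\le\|X\Psi-\Upsilon\|^2+C/n . \tag{6.5}
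$$

Apply $\mathcal E$ and measure $\mathcal I$ in any orthonormal basis. Let $q_r$ be the probability of outcome $r$ and $\Psi_r$ the resulting unit vector. The operators $\langle r|\mathcal E$ are local, so they increase neither the Schmidt rank of $\Psi$ nor that of $\Upsilon$. Hence (6.5) gives
$$
\sum_rq_re(\Psi_r)\le e(\Psi)+C/n .
$$
Let $\sigma_r$ be Bob's marginal of $\Psi_r$. Then $\sigma=\sum_rq_r\sigma_r$ is his marginal of $\Psi$. Near maximality of $\Psi$ now gives
$$
\sum_rq_r\|\sigma_r-\sigma\|_2^2=\sum_rq_r\operatorname{pur}(\Psi_r)-\operatorname{pur}(\Psi)\le C\lambda/n . \tag{6.6}
$$

Let $H$ be Hermitian on $\mathcal I$, with eigenvalues $H_r$, and measure in its eigenbasis. With $O=\mathcal E^*H\mathcal E$ we have
$$
\operatorname{Tr}_{\mathcal X}\big(O|\Psi\rangle\langle\Psi|\big)-\langle\Psi,O\Psi\rangle\,\sigma=\sum_rq_rH_r(\sigma_r-\sigma).
$$
Taking matrix entries in the Schmidt basis and using (6.6), we obtain
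$$
\sqrt{p_ip_j}\,\big|\langle\xi_i,O\xi_j\rangle-\delta_{ij}\langle\Psi,O\Psi\rangle\big|\le C\|H\|\sqrt{\lambda/n}. \tag{6.7}
$$
This extends to all $H$ by taking real and imaginary parts.

Finally, expand $a_k^{(t)}=\sum_\mu c_{kt\mu}V_{t,\mu}$, where $\sum_\mu|c_{kt\mu}|^2\le C$. Define $C_k:\mathcal I\to\mathbb C^n$ by $C_k|t,\mu\rangle=c_{kt\mu}e_t$, so that $\|C_k\|\le C$. For an $n\times n$ matrix $M$, the choice $H=nd_A^2\sum_kC_k^*MC_k$ gives
$$
O=\sum_{s,t}M_{st}\,u_s^*u_t,\qquad\|H\|\le Cn\|M\| .
$$
Taking the supremum over $\|M\|\le1$ in (6.7) proves (5.1). The functional $\operatorname{pur}-\lambda e$ treats the two parties alike, so the argument applies to the same $\Psi$ on Bob's side. $\square$

### 6.7 Proof of Lemma 5.3 on the growth of the Schmidt rank

Take $\gamma$ from Lemma 5.1 and put $\lambda=16/\gamma^4$. We show that $e(\Psi)\ge\gamma^4/4$ for the vector given by Lemma 5.2. The original vector then has $e\ge\gamma^4/8$.

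Let $U_A$ have columns $p_i^{1/4}u_t\xi_i$ and let $U_B$ have columns $p_i^{1/4}w_t\zeta_i$, both indexed by $(t,i)$. By polar decomposition, the nonzero Schmidt coefficients of $\sqrt n\,X\Psi$ are the nonzero singular values of
$$
W=|U_A|\,|U_B|^{\mathsf T}.
$$
We compare $W$ with a tensor product. Write $p=\operatorname{diag}(p_i)$.

The blocks of $U_A^*U_A$ are $(p_ip_j)^{1/4}\Gamma_A^{ij}$. We always have $\|\Gamma_A^{ij}-\delta_{ij}G_A\|_1\le Cn$, since the $u_t$ are bounded. Taking the geometric mean of this bound and (5.1), and summing over at most $D^2$ blocks, gives
$$
\|U_A^*U_A-G_A\otimes p^{1/2}\|_1\le CD^2n^{3/4}.
$$
The Powers–Størmer inequality [20] states that $\|S^{1/2}-S'^{1/2}\|_2^2\le\|S-S'\|_1$ for positive $S,S'$. It yields
$$
\big\||U_A|-G_A^{1/2}\otimes p^{1/4}\big\|_2\le CDn^{3/8}.
$$
Each of the two matrices on the left has Hilbert–Schmidt norm at most $Cn^{1/2}D^{1/4}$, because $\sum_i\sqrt{p_i}\le\sqrt D$. The same estimates hold for Bob. Consequently
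$$
W=S\otimes p^{1/2}+N,\qquad S=G_A^{1/2}\overline G_B^{\,1/2},\qquad\|N\|_1\le CD^{5/4}n^{7/8}. \tag{6.8}
$$

Let $S^+$ be obtained by inverting the singular values of $S$ which are at least $\gamma$ and discarding the others. By Lemma 5.1, $\Pi_0=S^+S$ is an orthogonal projection of rank at least $\gamma n$. The matrix $\Xi=S^+\otimes p^{1/2}$ satisfies
$$
\|\Xi\|\le1/\gamma,\qquad\|\Xi\|_2\le\sqrt n/\gamma,\qquad\Xi\,(S\otimes p^{1/2})=\Pi_0\otimes p .
$$

The best approximation of given rank is a truncated singular value decomposition. So $ne(\Psi)=\|W(\mathbf 1-\Pi)\|_2^2$ for some orthogonal projection $\Pi$ of rank at most $d^2D$. By the Cauchy–Schwarz inequality and (6.8),
$$
\frac n\gamma\sqrt{e(\Psi)}\ \ge\ \operatorname{Re}\operatorname{Tr}\big[\Xi W(\mathbf 1-\Pi)\big]\ \ge\ \gamma n-d^2D-\frac C\gamma D^{5/4}n^{7/8}.
$$
If $D\le c_1n^{1/10}$ with $c_1$ small enough, the right side is at least $\gamma n/2$. Hence $e(\Psi)\ge\gamma^4/4$. Taking also $c_1\le\gamma^4/8$ completes the proof. $\square$
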